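# The Dvoretzky–Wald–Wolfowitz Theorem for Stationary Policies and Several Initial Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a deterministic stationary policy can replace a stochastic one under several hypotheses at once. For a single decision, this is the purification theorem of Dvoretzky, Wald and Wolfowitz. For stationary policies in Markov decision processes, it is known for one initial distribution, where the attainable returns form a convex set. We prove that, with one reward and $k$ initial distributions, every stationary policy is matched by one that randomizes in at most $k$ states. In atomless models it is therefore matched by a deterministic policy. We also identify the limits of purification: two initial distributions with two rewards, or two discount factors, can force randomization on a whole interval of states. For general criteria, such failures occur only where the policy gradient degenerates. Our starting point is the policy gradient formula for random time horizons.

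## 1 Introduction

A policy $\pi$ is often judged by several expected returns

$$
J_i(\pi)=\mathbb E^i_\pi\Big[\sum_{n=0}^N r_i(S_n,A_n)\Big],\qquad i=1,\dots,k, \tag{1}
$$

where the runtime $N$ is random and the index $i$ is hidden from the policy. For example, $i$ may label populations that enter the same system with different initial distributions. To *purify* $\pi$ is to find a deterministic stationary policy with exactly the same $k$ returns.

Dvoretzky et al. (1951) showed that a single randomized decision can be purified under finitely many atomless distributions and loss functions. Feinberg & Piunovskiy (2019) extended this to stationary policies, with several rewards but one fixed initial distribution. The case of several distributions, which the original theorem covers, has to our knowledge remained open, although we have not seen it stated as a conjecture. In one step, a change of distribution can be absorbed into the reward. Over several steps this reduction fails, and the attainable set is no longer convex.

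We settle this case with the following results.

- For one reward and $k$ initial distributions, randomization in $k$ states suffices, on general Borel spaces and without continuity assumptions (Theorem 2.2). In atomless models no randomization is needed.
- We classify the ways in which criteria may share initial distributions, transition kernels and rewards. Purification is always possible in exactly two cases: ours, and that of Feinberg and Piunovskiy (Theorem 2.5).
- For general trajectory criteria in atomless models with uniformly bounded expected runtimes, every policy with a surjective policy gradient can be purified (Theorem 2.6). Surjectivity cannot be dropped, even for the mean and variance of one return.

### 1.1 Related work

The idea we use comes from Ribera Borrell et al. (2025). Building on Sutton et al. (1999) and Bojun (2020), they express the policy gradient for random horizons through the expected runtime, the state-space distribution and the $Q$-function. They do not consider purification.

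The closest result is that of Feinberg & Piunovskiy (2019). It followed their theorem for time-dependent deterministic policies (Feinberg & Piunovskiy, 2002). Piunovskiy & Zhang (2024) and Dufour & Prieto-Rumeau (2025) study finite mixtures of deterministic policies. For finite constrained models, Ross (1989) bounds the number of randomizations by the number of constraints. These works rest on the convexity available when all criteria are evaluated under one law of the process.

In finite models, Dadashi et al. (2019) describe the nonconvex set of value functions, and Feinberg & Shwartz (1994) show that randomization can improve stationary policies under several discount factors. Radner & Rosenthal (1982) show that exact purification can fail in games with dependent atomless signals. Our counterexamples are in a similar spirit.

Several proof devices are borrowed. Lemma 2.1 is a form of the performance difference identity (Kakade & Langford, 2002). Fixing actions on growing sets goes back to Ornstein (1969), and perturbing within the kernel of finitely many constraints to Lindenstrauss (1966). Theorem 2.6 combines approximate purification, as in Aumann et al. (1983), with a fixed point argument familiar from relaxed control (Warga, 1972).

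### 1.2 Outline of the article

Section 2 introduces the model and states the results. Section 3 gives the counterexamples, and Section 4 lists remaining questions. Background facts and the other proofs are in the appendix.

## 2 Purification with random time horizons

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces. The admissible state-action pairs form a Borel set containing the graph of a Borel map. Criterion $i$ consists of an initial distribution $\nu_i$, a sub-probability kernel $p_i(\cdot|s,a)$ on $\mathcal S$, and a bounded Borel reward $r_i$. After the pair $(s,a)$, the trajectory ends with probability $1-p_i(\mathcal S|s,a)$. Its last index is $N$.

A *stationary policy* is a Borel kernel $\pi(\mathrm da|s)$ concentrated on admissible actions. It is *deterministic* if it is given by a Borel map $\mu:\mathcal S\to\mathcal A$. We write $J=(J_1,\dots,J_k)$. The sets of vectors attained by stationary and by deterministic policies are denoted by $\mathcal V$ and $\mathcal D$.

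Throughout, we assume *uniform absorption*:

$$
\varepsilon_m:=\max_i\sup_\sigma\mathbb E^i_\sigma\big[(N+1-m)^+\big]\longrightarrow0\qquad(m\to\infty). \tag{U}
$$

The supremum includes history-dependent policies. Discounted problems satisfy (U), since a discount factor $\gamma$ amounts to replacing $p$ by $\gamma p$. The model is *atomless* if all $\nu_i$ and all $p_i(\cdot|s,a)$ vanish on singletons.

### 2.1 The policy gradient under several initial distributions

Define the occupation measure $\eta_i^\pi(B)=\mathbb E^i_\pi[\sum_{n=0}^N\mathbf 1_B(S_n)]$. Its mass is $\mathbb E^i_\pi[N+1]$, and its normalization $\rho_i^\pi$ is the state-space distribution. Under regularity assumptions, Ribera Borrell et al. (2025, Proposition 2.6) obtain

$$
\nabla_\theta J_i(\pi_\theta)=\mathbb E^i_\pi[N+1]\;\mathbb E_{s\sim\rho_i^\pi,\;a\sim\pi(\cdot|s)}\big[\nabla_\theta\log\pi_\theta(a|s)\,Q_i^\pi(s,a)\big]. \tag{2}
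$$

The initial distribution enters (2) only through $\mathbb E^i_\pi[N+1]\rho_i^\pi$, and the reward only through $Q_i^\pi$. Hence, if the kernel and reward are shared, the $k$ derivatives are integrals of one function against $k$ measures. This structure also holds for finite changes of the policy.

**Lemma 2.1 (Exact form of the policy gradient).** *Let $\pi$ be stationary, with state transition kernel $P_\pi$ under criterion $i$. Let $W$ be bounded and Borel, and put $\psi=W-P_\pi W$. Then*

$$
\int W\,\mathrm d\nu_i=\int\psi\,\mathrm d\eta_i^\pi=\mathbb E^i_\pi[N+1]\;\mathbb E_{s\sim\rho_i^\pi}[\psi(s)]. \tag{3}
$$

*If $W=V^\sigma-V^\pi$ is a difference of bounded value functions, the left side is $J_i(\sigma)-J_i(\pi)$, and $\psi(s)=\int Q^\sigma(s,a)\,(\sigma-\pi)(\mathrm da|s)$.*

We will use $\psi$ as a coordinate for the policy. In this coordinate, preserving all returns amounts to $k$ linear equations.

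### 2.2 Purification theorems

Our main result does not assume that the model is atomless.

**Theorem 2.2 (One reward, $k$ initial distributions).** *Suppose all criteria have the same kernel $p$ and the same reward $r$. For every stationary $\pi$ there is a stationary $\sigma$ with $J(\sigma)=J(\pi)$ that is deterministic outside at most $k$ states. In each of these states it uses at most two actions.*

The number $k$ is optimal: take $k$ separate one-step decisions and let $\nu_i$ be concentrated on the $i$-th.

**Corollary 2.3 (Purification).** *In Theorem 2.2, suppose the occupation measures of stationary policies have no atoms. Then $\mathcal D=\mathcal V$.*

The hypothesis holds in every atomless model. It also holds for deterministic dynamics if the $\nu_i$ are atomless, there are countably many actions, and each action moves states injectively.

In these models, any optimization problem expressed through $J_1,\dots,J_k$ has a deterministic solution whenever it has a solution among stationary policies. An example is maximizing the overall return while giving all populations equal returns.

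**Remark 2.4 (Lack of convexity).** Let $\nu_1,\nu_2$ be uniform on two disjoint intervals, and let $\mathcal A=\{0,1\}$. In the first interval the reward is zero, action $0$ stops, and action $1$ draws the next state from $\nu_2$. In the second, the reward is $2a-1$ and the process stops. Then

$$
\mathcal V=\{(xy,y):0\le x\le1,\ |y|\le1\}.
$$

This set contains $(1,1)$ and $(0,-1)$ but not their midpoint. It is therefore not the attainable set of any uniformly absorbing model with one initial distribution and one kernel.

To describe the limits of purification, define a *pattern* to be three partitions of $\{1,\dots,k\}$. They prescribe which criteria must have the same initial distribution, the same kernel and the same reward. A pattern is *purifiable* if $\mathcal D=\mathcal V$ in every atomless model that obeys it and satisfies (U).

**Theorem 2.5 (Classification).** *A pattern is purifiable if and only if it prescribes one common kernel and, in addition, one common reward or one common initial distribution.*

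Sufficiency in the case of a common initial distribution is the theorem of Feinberg & Piunovskiy (2019).

### 2.3 General criteria and critical policies

Now let $J_i(\pi)=\mathbb E^i_\pi[F_i]$, where $F_i$ is a Borel function of the whole trajectory, bounded in absolute value by a polynomial in $N$. This includes moments and tail probabilities of returns. Initial distributions and kernels may all differ.

A *score* at $\pi$ is a bounded Borel function $h$ with $\int h(s,a)\pi(\mathrm da|s)=0$ for every $s$. The trajectory form of the policy gradient (cf. Ribera Borrell et al., 2025, Corollary 2.8) is the linear map

$$
h\longmapsto\Big(\mathbb E^i_\pi\Big[F_i\sum_{n=0}^Nh(S_n,A_n)\Big]\Big)_{i=1}^k. \tag{4}
$$

We call $\pi$ *regular* if this map is onto $\mathbb R^k$.

**Theorem 2.6 (Purification of regular policies).** *Suppose the model is atomless and $\mathbb E^i_\sigma[N+1\,|\,S_0=s]$ is bounded uniformly in $i$, $\sigma$ and $s$. Then:*

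1. *$\mathcal D$ is dense in $\mathcal V$.*
2. *If $\pi$ is regular, then $J(\pi)$ is an interior point of $\mathcal D$.*
3. *If some policy is regular, then the interior of $\mathcal D$ is dense in $\mathcal V$.*

Thus a policy that cannot be purified is a critical point of a nontrivial linear combination of the criteria. The next section shows that such policies exist.

## 3 Counterexamples

All three examples use one stopping problem. Let $\mathcal S=[0,2]$, $\mathcal A=\{0,1\}$ and

$$
p(\mathrm dt|s,a)=\tfrac a4\,\mathbf 1\{s<1\}\,\mathbf 1\{t>s\}\,\mathrm dt.
$$

This kernel is atomless and has mass at most $1/2$. Let $u(s)$ be the probability of action $1$, and set

$$
C(t)=\tfrac14\int_0^{t\wedge1}u(s)\,\mathrm ds,\qquad C_*(t)=\tfrac18(t\wedge1),\qquad U=C-C_*.
$$

We have $U\equiv0$ exactly when $u=1/2$ almost everywhere on $[0,1]$.

For an absolutely continuous initial density $m$, the occupation density $y$ solves $y(t)=m(t)+\int_0^ty\,\mathrm dC$. Hence

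$$
y(t)=m(0)e^{C(t)}+\int_0^tm'(s)e^{C(t)-C(s)}\,\mathrm ds. \tag{5}
$$

In the first two examples we leave initial densities unnormalized, which only rescales the criteria.

### 3.1 Two initial distributions and two rewards

Put $g(t)=\frac18e^{(1-t)/4}\mathbf 1\{t<1\}$, and take

$$
m_1=1,\qquad r_1=\mathbf 1_{[1,2]},\qquad m_2(t)=\tfrac12\big(1+e^{(t\wedge1)/4}\big),\qquad r_2=r_1+g.
$$

These data make the two gradients (2) parallel at $u\equiv1/2$. By (5),

$$
J_1(u)=e^{1/8+U(1)},\qquad J_2(u)=\int e^{U(t)-U(s)}\,w(\mathrm ds,\mathrm dt),
$$

where $w$ is the positive measure

$$
w(\mathrm ds,\mathrm dt)=\mathbf 1\{s<t\}\,e^{C_*(t)-C_*(s)}\big(\delta_0(\mathrm ds)+m_2'(s)\,\mathrm ds\big)\,r_2(t)\,\mathrm dt.
$$

For $0<x<1$, integrating separately in $s$ and $t$ gives

$$
w\{s<x<t\}=e^{x/8}\cdot e^{1/4-x/8}=e^{1/4}.
$$

Writing $U(t)-U(s)=\int_s^tU'(x)\,\mathrm dx$ and using $e^z\ge1+z$, we obtain

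$$
J_2(u)\ge J_2(1/2)+e^{1/4}U(1). \tag{6}
$$

Equality requires $U(t)=U(s)$ for $w$-almost every $(s,t)$. Since $r_2>0$, the part of $w$ on $\{s=0\}$ then forces $U\equiv0$.

Consequently, up to null sets on $[0,1]$, the policy $u\equiv1/2$ is the unique minimizer of $J_2$ subject to $J_1\ge e^{1/8}$. No deterministic policy attains its pair of returns.

### 3.2 Two discount factors

Add the intervals $[3,4]$ and $[5,6]$, and extend $p$ to a kernel $p'$ as follows.

- From $[3,4]$, move into $[0,2]$ with sub-probability density $2(m_2-m_1)$.
- From $s<1$, also move to a uniform point of $[5,6]$ with probability $g(s)$.
- From $[5,6]$, stop.

The mass of $p'$ is at most $3/4$. Take initial density $2m_1-m_2$ on $[0,2]$ and $1$ on $[3,4]$. The reward is $r_1-g$ on $[0,2]$, zero on $[3,4]$, and $2$ on $[5,6]$.

Under the kernel $\gamma p'$, the process enters $[0,2]$ with density $2m_1-m_2+2\gamma(m_2-m_1)$. Its effective reward there is $r_1+(2\gamma-1)g$. For $\gamma=1/2$ the return is therefore $e^{C(1)/2}$, and for $\gamma=1$ it is $J_2(u)$ from Section 3.1.

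The first return determines $U(1)$, so (6) again shows that $u\equiv1/2$ cannot be purified. Relative to the dynamics $\frac43p'$, the two criteria differ only in their discount factors, $3/8$ and $3/4$.

### 3.3 Mean and variance

Return to the kernel $p$. Define $\widetilde m$ by $\widetilde m'(s)=\frac1{32}e^{(s-1)/8}\mathbf 1\{s<1\}$ and $\int_0^2\widetilde m=0$.

Add an initial step that pays a fair sign $X$ and then enters $[0,2]$ with density $\frac12+X\widetilde m$. From $s<1$, add a transition of probability $\frac18e^{-s/8}$ to a final step that pays an independent fair sign. Both added steps can be realized by uniform states on new intervals, so the model remains atomless. On $[0,2]$ use the reward $r_1$.

The return is $G=X+Y$, where $Y$ is the final reward. Formula (5) gives

$$
\mathbb E[G]=\tfrac12e^{C(1)},\qquad \mathbb E[Y^2]=\tfrac12e^{C(1)}+\tfrac1{16}\int_0^1e^{U},\qquad
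\mathbb E[XY]=\widetilde m(0)e^{C(1)}+\tfrac1{32}e^{U(1)}\int_0^1e^{-U}.
$$

Among policies with the same mean as $u\equiv1/2$, the variance is thus a constant plus $\frac18\int_0^1\cosh U$. Its minimum requires $U\equiv0$, which no deterministic policy achieves.

## 4 Conclusion and outlook

For stationary policies, the Dvoretzky–Wald–Wolfowitz theorem holds with several initial distributions or with several rewards. It fails in general when both vary, or when the kernel varies. The two valid cases are those in which only one factor of the policy gradient depends on the criterion.

Our policies are Borel maps, and the proofs give neither an efficient algorithm nor smoothness. It would be useful to know how closely a Lipschitz policy can match the returns. We also leave open whether Theorem 2.2 holds when only the given policy is assumed to terminate.

## References

Aumann, R. J., Katznelson, Y., Radner, R., Rosenthal, R. W., and Weiss, B. Approximate purification of mixed strategies. *Math. Oper. Res.*, 8, 1983.

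Bojun, H. Steady state analysis of episodic reinforcement learning. *NeurIPS*, 2020.

Dadashi, R., Ali Taïga, A., Le Roux, N., Schuurmans, D., and Bellemare, M. G. The value function polytope in reinforcement learning. *ICML*, 2019.

Dufour, F. and Prieto-Rumeau, T. Absorbing Markov decision processes: geometric properties and sufficiency of finite mixtures of deterministic policies. arXiv:2512.17511, 2025.

Dvoretzky, A., Wald, A., and Wolfowitz, J. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *Ann. Math. Statist.*, 22, 1951.

Feinberg, E. A. and Piunovskiy, A. B. Nonatomic total rewards Markov decision processes with multiple criteria. *J. Math. Anal. Appl.*, 273, 2002.

Feinberg, E. A. and Piunovskiy, A. B. Sufficiency of deterministic policies for atomless discounted and uniformly absorbing MDPs with multiple criteria. *SIAM J. Control Optim.*, 57:163–191, 2019. arXiv:1806.06170.

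Feinberg, E. A. and Shwartz, A. Markov decision models with weighted discounted criteria. *Math. Oper. Res.*, 19, 1994.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Kechris, A. S. *Classical Descriptive Set Theory*. Springer, 1995.

Lindenstrauss, J. A short proof of Liapounoff's convexity theorem. *J. Math. Mech.*, 15, 1966.

Ornstein, D. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.*, 20, 1969.

Piunovskiy, A. and Zhang, Y. Extreme occupation measures in Markov decision processes with an absorbing state. *SIAM J. Control Optim.*, 62:65–90, 2024.

Radner, R. and Rosenthal, R. W. Private information and pure-strategy equilibria. *Math. Oper. Res.*, 7, 1982.

Ribera Borrell, E., Richter, L., and Schütte, C. Reinforcement learning with random time horizons. *ICML*, 2025. arXiv:2506.00962.

Ross, K. W. Randomized and past-dependent policies for Markov decision processes with multiple constraints. *Oper. Res.*, 37, 1989.

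Sutton, R. S., McAllester, D., Singh, S., and Mansour, Y. Policy gradient methods for reinforcement learning with function approximation. *NIPS*, 1999.

Warga, J. *Optimal Control of Differential and Functional Equations*. Academic Press, 1972.

## A Notation and background

Kernels act on functions by $Pf(s)=\int f(s')P(s,\mathrm ds')$ and on measures by $\nu P=\int P(s,\cdot)\,\nu(\mathrm ds)$. The functions $V^\pi(s)$ and $Q^\pi(s,a)$ are the expected returns when starting from $s$ and from $(s,a)$. We write $\|\cdot\|$ for the supremum norm, or the essential supremum once a reference measure is fixed.

Besides Brouwer's fixed point theorem, we use the following facts.

**Selection** (Kechris, 1995, Corollary 18.7). Let $\pi$ be a Borel probability kernel between standard Borel spaces. If a Borel set $B$ in their product satisfies $\pi(B_s|s)>0$ for every $s$, then $B$ contains the graph of a Borel map.

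**Weak compactness** (Dunford–Pettis). For a finite measure $\lambda$ and $f\in L^1(\lambda)$, the set $\{V:|V|\le f\}$ is weakly sequentially compact in $L^1(\lambda)$.

**One initial distribution** (Feinberg & Piunovskiy, 2019, Theorem 3.8). Consider an atomless, uniformly absorbing model with one initial distribution, one kernel and finitely many bounded rewards. Every policy has the same return vector as some deterministic stationary policy.

## B Proofs and additional statements

### Proof of Lemma 2.1

The measure $\eta_i^\pi$ is finite and satisfies $\eta_i^\pi=\nu_i+\eta_i^\pi P_\pi$. Integrating $W$ gives (3).

For $W=V^\sigma-V^\pi$, the Bellman equation for $\pi$ gives $\psi(s)=V^\sigma(s)-\int Q^\sigma(s,a)\pi(\mathrm da|s)$. Finally, $V^\sigma(s)=\int Q^\sigma(s,a)\sigma(\mathrm da|s)$. ∎

### Proof of Theorem 2.2

Put $v_i=J_i(\pi)$. We make the policy deterministic on a maximal set, and then use Lemma 2.1 to show that at most $k$ states remain.

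**Step 1: Reduction to two actions.** Let $\tau(s)=\mathbb E_\pi[N+1\,|\,S_0=s]$. Where $\tau(s)<\infty$, almost every action under $\pi(\cdot|s)$ satisfies $\int\tau\,\mathrm dp(\cdot|s,a)<\infty$, and $Q^\pi(s,\cdot)$ has mean $V^\pi(s)$. By the selection theorem, we can choose among these actions admissible Borel maps $a_0,a_1$ with

$$
Q^\pi(s,a_0(s))\le V^\pi(s)\le Q^\pi(s,a_1(s)).
$$

Where $\tau=\infty$, set $V^\pi=0$ and use any admissible Borel map for both.

For $j=0,1$, put $P_j(s,\cdot)=p(\cdot|s,a_j(s))$ and $T_jV=r(\cdot,a_j(\cdot))+P_jV$. A Borel function $u:\mathcal S\to[0,1]$ represents the policy that plays $a_1$ with probability $u$ and $a_0$ otherwise. Its operators are $P_u=(1-u)P_0+uP_1$ and $T_u=(1-u)T_0+uT_1$.

Define the finite measure

$$
\lambda=\sum_{i=1}^k\sum_{n\ge0}2^{-n}\nu_iP_{1/2}^n.
$$

Then $\nu_i\le\lambda$ and $\lambda P_j\le4\lambda$. Thus each $P_j$ is a bounded operator on $L^1(\lambda)$, and every $\eta_i^u$ is absolutely continuous with respect to $\lambda$. From now on, relations between functions hold $\lambda$-almost everywhere.

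For $f\ge0$, let $\mathcal Mf=\max(P_0f,P_1f)$. Let $\ell$ be the increasing limit of the iterates of $f\mapsto1+\mathcal Mf$, started at zero. It is the largest expected number of steps in the two-action model. Monotone convergence and induction give

$$
\ell=1+\mathcal M\ell,\qquad \mathcal M^n1\le\frac{\ell}{n+1}. \tag{7}
$$

For $f\in\{\tau,\ell\}$, every $u$ and every $m\ge0$, we have

$$
\int P_u^mf\,\mathrm d\lambda\le2k\,\varepsilon_m. \tag{8}
$$

Indeed, consider the policy that uses $1/2$ for $n$ steps, then $u$ for $m$ steps, and then $\pi$. Its expected number of steps from time $n+m$ onward is $\nu_iP_{1/2}^nP_u^m\tau$, which is at most $\varepsilon_m$. For $\ell$, continue instead with a policy attaining a finite iterate in its definition, and pass to the limit.

In particular, $\tau$ and $\ell$ belong to $L^1(\lambda)$. Iterating the Bellman equation and applying (8) shows that, for any constant $c$,

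$$
V=T_uV,\quad |V|\le c(\ell+\tau)\qquad\Longrightarrow\qquad V=V^u,\quad |V|\le\|r\|\ell. \tag{9}
$$

**Step 2: A maximal deterministic set.** A *configuration* is a triple $(E_0,E_1,V)$, where $E_0,E_1$ are disjoint Borel sets and

- $|V|\le\|r\|\ell$ and $\int V\,\mathrm d\nu_i=v_i$ for all $i$;
- $V=T_jV$ on $E_j$ for $j=0,1$;
- $T_0V\le V\le T_1V$ outside $E_0\cup E_1$.

Interpolating between $T_0V$ and $T_1V$ gives a policy $u$ with $V=T_uV$ and $u=j$ on $E_j$. By (9), $J(u)=v$. The same interpolation and (9) show that $(\emptyset,\emptyset,V^\pi)$ is a configuration.

One configuration *extends* another if each of its two sets contains the corresponding old set. The function $V$ may change. Choose successive extensions such that, at stage $n$, the measure $\lambda(E_0\cup E_1)$ is within $2^{-n}$ of the supremum over all extensions of the preceding configuration.

Take the unions of the sets and a weak subsequential limit of the functions. Each equality required on a set of some stage holds at all later stages. The inequalities outside the unions hold at every stage. All conditions on $V$ are convex and closed in $L^1(\lambda)$, so they pass to the weak limit.

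We obtain a configuration $(E_0,E_1,V)$ that has no extension of larger measure. Fix it, together with its policy $u$, and put $R=\mathcal S\setminus(E_0\cup E_1)$. Maximality has the following consequence.

> **(M)** Suppose $|V'|\le c\ell$, $\int V'\,\mathrm d\nu_i=v_i$ for all $i$, and $V'=T_jV'$ on $E_j$. Suppose also that at each point of $R$, either $V'\in\{T_0V',T_1V'\}$ or $T_0V'<V'<T_1V'$. Then the strict inequalities hold almost everywhere on $R$, and $(E_0,E_1,V')$ is a configuration.

To see this, note that $V'$ solves the Bellman equation of some policy, so (9) gives $|V'|\le\|r\|\ell$. Assigning the points of equality to $E_0$ or $E_1$ produces an extension. Those points must therefore form a null set.

**Step 3: A clipped Bellman equation.** Fix $M\ge1$. Let $\Psi_M$ be the space of bounded functions that vanish outside $R\cap\{\ell\le M\}$. For $\psi\in\Psi_M$, define

$$
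\Phi_\psi V'=
\begin{cases}
T_jV'&\text{on }E_j,\\
\min\{T_1V',\max\{T_0V',\,T_uV'+\psi\}\}&\text{on }R.
\end{cases}
$$

Then $\Phi_0V=V$ and

$$
|\Phi_\psi V'-\Phi_\chi V''|\le|\psi-\chi|+\mathcal M|V'-V''|. \tag{10}
$$

By (7), the function $b=\min(\ell,M)$ satisfies $\mathbf 1_{\{\ell\le M\}}+\mathcal Mb\le b$. Induction in (10) therefore gives

$$
|\Phi_\psi^nV-\Phi_\chi^nV|\le\|\psi-\chi\|\,b.
$$

Taking $\chi=0$ and applying (10) again, we get

$$
|\Phi_\psi^{n+m}V-\Phi_\psi^nV|\le M\|\psi\|\,\mathcal M^n1.
$$

By (7), the iterates converge almost everywhere. Dominated convergence shows that their limit $V[\psi]$ is a fixed point. By (7) and (10), it is the only fixed point whose difference from $V$ is bounded. Moreover,

$$
\|V[\psi]-V[\chi]\|\le M\|\psi-\chi\|. \tag{11}
$$

At each point of $R$, the function $V'=V[\psi]$ either equals $T_0V'$ or $T_1V'$, or satisfies

$$
T_0V'<V'=T_uV'+\psi<T_1V'. \tag{12}
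$$

**Step 4: At most $k$ states remain.** Suppose that $R$ contains $k+1$ disjoint sets of positive measure. For bounded $\psi$ vanishing outside $R$, write

$$
\mathcal G\psi=\Big(\int\psi\,\mathrm d\eta_i^u\Big)_{i=1}^k,
$$

and let $L\subset\mathbb R^k$ be the range of $\mathcal G$. This is the gradient map of Lemma 2.1.

The subspaces $\mathcal G\Psi_M$ increase, and their union is dense in $L$ by dominated convergence. We may thus fix $M$ with $\mathcal G\Psi_M=L$ and $\dim\Psi_M>k$. Choose a linear right inverse $\Lambda:L\to\Psi_M$ and a nonzero $\psi_0\in\Psi_M$ with $\mathcal G\psi_0=0$.

Put $W=\sum_{n\ge0}P_u^n\psi_0$. Then $|W|\le\|\psi_0\|b$ and $W-P_uW=\psi_0$, so $W\ne0$. The set of $t\ge0$ for which $(E_0,E_1,V+tW)$ is a configuration is closed and contains zero. It is bounded because $|V+tW|\le\|r\|\ell$ is required. Let $t_*$ be its maximum, and put $V_*=V+t_*W$.

Uniqueness in Step 3 gives $V_*=V[t_*\psi_0]$. By (M),

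$$
\delta:=\min\{V_*-T_0V_*,\;T_1V_*-V_*\}>0\quad\text{on }R.
$$

We now continue beyond $t_*$. For $\epsilon>0$ and $x\in L$ with $|x|\le\epsilon$, set

$$
\psi^x=(t_*+\epsilon)\psi_0+\Lambda x,\qquad V_x=V[\psi^x],\qquad \Gamma(x)=\Big(\int V_x\,\mathrm d\nu_i-v_i\Big)_{i=1}^k.
$$

The map $\Gamma$ is continuous by (11). The clipping error $e_x=V_x-T_uV_x-\psi^x$ is bounded and vanishes outside $R$. Lemma 2.1, applied to $V_x-V$, gives

$$
\Gamma(x)=\mathcal G(\psi^x+e_x)=x+\mathcal Ge_x\in L. \tag{13}
$$

By (11), the four functions $V_x$, $T_uV_x+\psi^x$, $T_0V_x$ and $T_1V_x$ differ from $V_*$, $V_*$, $T_0V_*$ and $T_1V_*$, respectively, by $O(\epsilon)$ in supremum norm. Hence there is a constant $c$, independent of $x$ and $\epsilon$, such that $|e_x|\le c\epsilon$ and no clipping occurs where $\delta>c\epsilon$. Consequently,

$$
|\mathcal Ge_x|\le c\epsilon\sum_i\eta_i^u\big(R\cap\{\delta\le c\epsilon\}\big)=o(\epsilon),
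$$

uniformly for $|x|\le\epsilon$.

For small $\epsilon$, the map $x\mapsto x-\Gamma(x)$ therefore sends the closed $\epsilon$-ball of $L$ into itself. Brouwer's theorem gives an $x$ with $\Gamma(x)=0$.

Property (M) now applies to $V_x$. Thus (12) holds almost everywhere on $R$, so $e_x=0$. Equation (13) then gives $x=0$. The bounded function $Y=V_x-V$ solves $Y-P_uY=(t_*+\epsilon)\psi_0$, and hence equals $(t_*+\epsilon)W$ by (7). By (M), $(E_0,E_1,V+(t_*+\epsilon)W)$ is a configuration. This contradicts the choice of $t_*$.

It follows that the restriction of $\lambda$ to $R$ consists of at most $k$ atoms. On a standard Borel space these are points. Setting $u=0$ on the rest of $R$ changes the policy only on a null set, and gives the required $\sigma$. ∎

### Proof of Corollary 2.3

Under every $\nu_i$, the policy $\sigma$ almost surely avoids its finitely many randomized states. Choosing a single admissible action in each of them changes no return. ∎

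### Proof of Theorem 2.5

Sufficiency follows from Corollary 2.3 and the theorem of Feinberg and Piunovskiy quoted in Appendix A.

For necessity, suppose first that the kernel partition has at least two blocks. Give all criteria the initial distribution and reward of Section 3.2. Assign $p'/2$ to one block and $p'$ to the others. Then $u\equiv1/2$ cannot be purified.

Suppose next that there is one kernel, but each of the other partitions has at least two blocks. Some pair of indices is separated by both partitions. Indeed, take two indices separated by the first. If the second does not separate them, take an index outside their common block. It is separated by both partitions from at least one of them.

Call such a pair $i,j$, and use the kernel of Section 3.1. Assign $m_1$ and $r_1$ to the respective blocks containing $i$, and $m_2$ and $r_2$ to all other blocks. Criteria $i$ and $j$ then reproduce that counterexample. ∎

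### Continuous families of deterministic policies

We now work under the assumptions of Theorem 2.6. Let the integer $H$ bound the conditional expectations of $N+1$. Markov's inequality, applied repeatedly, gives

$$
\mathbb P^i_\sigma(N\ge2Hn)\le2^{-n}\qquad\text{for all }i,\sigma,n. \tag{14}
$$

**Lemma B.1 (Continuous approximate purification).** *Let $\pi_0,\dots,\pi_q$ be stationary, with $q\ge1$, and put $\pi_\theta=\sum_j\theta_j\pi_j$ for $\theta$ in the probability simplex. For every $\epsilon>0$ there are deterministic policies $\mu_\theta$ such that $\theta\mapsto J(\mu_\theta)$ is continuous and*

$$
\sup_\theta\max_i|J_i(\mu_\theta)-J_i(\pi_\theta)|\le4\epsilon.
$$

*Proof.* Identify $\mathcal S$ with a Borel subset of $[0,1)$. Choose Borel maps $f_j(s,y)$ with admissible values such that $f_j(s,Y)$ has law $\pi_j(\cdot|s)$ when $Y$ is uniform on $[0,1)$. Let

$$
j_\theta(z)=\#\{0\le j<q:\theta_0+\dots+\theta_j\le z\}.
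$$

Given a *label* $(y,z)\in[0,1)^2$, play $f_{j_\theta(z\oplus s)}(s,y)$ at state $s$, where $\oplus$ is addition modulo one. Drawing a fresh uniform label at every step produces $\pi_\theta$.

Instead, divide $[0,1)$ into $2^d$ equal cells and give each cell one independent uniform label. Every realization of the labels defines deterministic policies $\mu_\theta$.

For $m\ge1$, let $K_m\ge1$ bound all $|F_i|\mathbf 1_{\{N<m\}}$, and put

$$
\beta_m=\max_i\sup_\sigma\mathbb E^i_\sigma\big[|F_i|\mathbf 1_{\{N\ge m\}}\big].
$$

By (14), $\beta_m\to0$. Coupling two deterministic policies until they first disagree gives

$$
|J_i(\mu')-J_i(\mu)|\le2\beta_m+2K_m\,\mathbb P^i_\mu\big(\mu'(S_n)\ne\mu(S_n)\text{ for some }n<m,\ n\le N\big). \tag{15}
$$

*Continuity.* Fix the labels and $\theta$. Only finitely many states have $z\oplus s$ equal to a partial sum of $\theta$. At every other state, $\mu_{\theta'}(s)=\mu_\theta(s)$ once $\theta'$ is close enough to $\theta$. The exceptional states are almost surely avoided. Continuity follows from (15) by dominated convergence, and then by letting $m\to\infty$.

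*Approximation at a fixed parameter.* Fix $\theta$, $i$ and $m$. Let $\Xi$ be a bounded function of $N\wedge m$ and of the states and labels seen before time $m$. Let $X_d$ be its expectation given the cell labels, and let $\bar x$ be its expectation with fresh labels.

Run two independent trajectories with fresh labels. Since the model is atomless, their at most $2m$ states before time $m$ are almost surely distinct. The probability $\alpha_d$ that two of them share a cell thus tends to zero.

Two trajectories that are independent given the cell labels can be generated by revealing each label on the first visit to its cell. They can be coupled to agree with the fresh trajectories unless a cell is entered twice. Hence

$$
|\mathbb EX_d-\bar x|\le2\|\Xi\|\alpha_d,\qquad|\mathbb EX_d^2-\bar x^2|\le2\|\Xi\|^2\alpha_d.
$$

In particular, $X_d\to\bar x$ in probability.

*Uniformity.* Choose $m$ with $\beta_m\le\epsilon$, and then $\zeta>0$ with $10K_mqm\zeta\le\epsilon$. Take a finite $\zeta$-net of the simplex in the $\ell^1$-norm.

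For a net point $\theta$, let $B_\theta$ be the event that, before time $m$, some value $z\oplus S_n$ lies within $\zeta$ of one of the $q$ partial sums. With fresh labels this event has probability at most $2qm\zeta$.

By the preceding paragraph, we can fix $d$ and the cell labels so that two bounds hold for all $i$ and all net points. First, $\mathbb P^i_{\mu_\theta}(B_\theta)\le3qm\zeta$. Second, the expectations of $F_i\mathbf 1_{\{N<m\}}$ under $\mu_\theta$ and $\pi_\theta$ differ by at most $\epsilon$.

If $|\theta'-\theta|_1\le\zeta$, then outside $B_\theta$ both parameters prescribe the same actions before time $m$, for either kind of labels. Therefore

$$
|J_i(\mu_{\theta'})-J_i(\pi_{\theta'})|\le2\beta_m+\epsilon+10K_mqm\zeta\le4\epsilon. \qquad∎
$$

### Proof of Theorem 2.6

Part 1 follows from Lemma B.1 with $\pi_0=\pi_1=\pi$. For the other parts we first prove a claim.

*Claim.* Let $(\pi_x)_{|x|_1\le1}$, $x\in\mathbb R^k$, be an affine family of stationary policies. If $x\mapsto J(\pi_x)$ has an invertible derivative $B$ at zero, then $J(\pi_0)$ is interior to $\mathcal D$.

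The policy $\pi_x$ is a mixture of $\pi_0$ and the $\pi_{\pm e_j}$, with continuous weights $1-|x|_1$ and $x_j^\pm$. Choose $t>0$ so small that

$$
|B^{-1}(J(\pi_x)-J(\pi_0))-x|_1\le t/3\qquad\text{for }|x|_1\le t.
$$

Lemma B.1 supplies deterministic $\mu_x$ such that $J(\mu_x)$ is continuous and $|B^{-1}(J(\mu_x)-J(\pi_x))|_1\le t/3$. Whenever $|B^{-1}(y-J(\pi_0))|_1\le t/3$, the map

$$
x\longmapsto x-B^{-1}(J(\mu_x)-y)
$$

sends $\{|x|_1\le t\}$ into itself. At a fixed point, $J(\mu_x)=y$. This proves the claim.

*Part 2.* Choose scores $h_1,\dots,h_k$, bounded by one, whose images under (4) form a basis. Put $\pi_x=(1+x\cdot h)\pi$. Changing measure on each event $\{N=n\}$ and summing gives

$$
J_i(\pi_x)=\mathbb E^i_\pi\Big[F_i\prod_{n=0}^N\big(1+x\cdot h(S_n,A_n)\big)\Big].
$$

By (14), the integrand has an integrable bound for all sufficiently small complex $x$. The expression is therefore analytic near zero, and its derivative is given by (4). The claim applies.

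*Part 3.* Let $\pi^*$ be regular, with scores $h$ as above, and let $\pi$ be any stationary policy. Consider

$$
\pi_{t,x}=(1-t)\pi+t(1+x\cdot h)\pi^*.
$$

Implement this policy with independent coins $\xi_n$, where $\xi_n=1$ has probability $t$ and selects the second component.

Relative to $(t_0,0)$ with $0<t_0<1$, the likelihood factor of one step is $(1-t)/(1-t_0)$ if $\xi_n=0$, and $t(1+x\cdot h)/t_0$ if $\xi_n=1$. As in Part 2, $J(\pi_{t,x})$ is analytic near $(t_0,0)$. Its derivative in $x$ at zero is the matrix

$$
B(t)_{ij}=\mathbb E^i_{\pi_{t,0}}\Big[F_i\sum_{n=0}^N\xi_nh_j(S_n,A_n)\Big].
$$

Coupling the coins and using (14) shows that $B(t)$ and $J(\pi_{t,0})$ are continuous on $[0,1]$. Since $\det B(1)\ne0$, the analytic function $\det B(t)$ has only isolated zeros in $(0,1)$.

Choose $t_n\downarrow0$ outside these zeros. By the claim, the vectors $J(\pi_{t_n,0})$ are interior points of $\mathcal D$, and they converge to $J(\pi)$. ∎
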